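# Estimation from Range Measurements: A Phase Transition in the Error Scaling Laws

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the estimation of the distance between two nodes of an infinite sensor network in $\mathbb R^d$, $d\ge2$, when each edge supplies its squared length plus independent Gaussian noise of known variance $\sigma^2$. The positions are unknown and arbitrary, except that they form a civilized and dense drawing of the graph. For the lower bounds, some drawing must meet these conditions with a margin.

At graphical distance $D$ and for every $\sigma$, the Cramér–Rao bound is $\mathcal O(\sigma^2\log D)$ in the plane and $\mathcal O(\sigma^2)$ in higher dimensions. We prove that these are the orders of the minimax mean square error when $\sigma$ is below a constant. When $\sigma$ is above a second constant, the minimax error is at least $cD^{2-C/\log\sigma}$ in every dimension. Thus the scaling laws known for linear relative measurements hold for range measurements under weak noise, and fail for every estimator under strong noise.

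## I. INTRODUCTION

We consider sensors at unknown positions $x_v\in\mathbb R^d$, indexed by the nodes of a known graph $G=(\mathbf V,\mathbf E)$. The data are the noisy squared ranges

$$\zeta_{uv}=\theta_{uv}+\epsilon_{uv},\qquad \theta_{uv}:=\|x_u-x_v\|^2,\qquad (u,v)\in\mathbf E,\tag{1}$$

where the $\epsilon_{uv}$ are independent $N(0,\sigma^2)$ variables. Rigid motions leave (1) unchanged, so we estimate the distance $\|x_a-x_b\|$ between two nodes. We ask how the smallest possible error depends on their graphical distance $D$.

Barooah and Hespanha [1] treated this question for linear estimators and measurements of the vectors $x_u-x_v$. If $G$ has a drawing that is both *civilized* and *dense*, the error variance grows like $\log D$ in the plane and stays bounded in three dimensions. The noise level only enters as a factor.

For range measurements, the noise level changes the law itself. Table I summarizes our results. The lower bounds assume that some drawing satisfies the conditions with a margin. The thresholds $\sigma_0,\sigma_1$ depend only on $d$ and on the constants in these assumptions.

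TABLE I. Mean square error for civilized and dense drawings.

| | Cramér–Rao bound, any $\sigma$ | Minimax, $\sigma\le\sigma_0$ | Minimax, $\sigma\ge\sigma_1$ |
|---|---|---|---|
| $d=2$ | $\mathcal O(\sigma^2\log D)$ | $\Theta(\sigma^2\log D)$ | $\ge cD^{2-C/\log\sigma}$ |
| $d\ge3$ | $\mathcal O(\sigma^2)$ | $\Theta(\sigma^2)$ | $\ge cD^{2-C/\log\sigma}$ |

An estimator that ignores the data achieves $D^2$. Under strong noise, therefore, the exponent is close to the worst possible.

The cause is bias. Each node adds unknowns but only a bounded number of measurements, and a fixed bias per hop can accumulate to an error of order $D$. Under weak noise we remove the bias exactly, by allowing a few local estimates to be erased and routing around them. Under strong noise we show that a stretch of the whole network can be hidden by small random displacements of its nodes.

### A. Relevance to Sensor Networks

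The position estimation example of [1] needs ranges, bearings and compasses. Our weak-noise result shows that ranges alone determine distances to the same order, with no beacons and no randomness in the deployment. The strong-noise result shows that the Cramér–Rao bound, the usual benchmark in localization, can understate the minimax error by almost a factor $D^2$, even on a three-dimensional lattice.

### B. Related Work

Civilized drawings come from Doyle and Snell [3], and the linear theory is developed in [1], [2]. Fisher information bounds for localization appear in [4], [5], and logarithmic scaling of such bounds in [6]. Bounds of this kind do not show that any estimator attains them.

Javanmard and Montanari [7] analyze model (1) with bounded adversarial errors on random geometric graphs, and list independent zero-mean errors as an open direction. The perturbation bounds of [8] have constants that depend on the network. The distance estimators of [9] require diverging degrees. We know of no published proof of either minimax column of Table I.

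Bias caused by many nuisance parameters goes back to Neyman and Scott [10]. Lower bounds from priors with matching moments appear in [11], [12]. There the coordinates can be chosen independently, whereas our edge lengths must fit together in $\mathbb R^d$. We also borrow stress matrices [13], edge elements [14] and a standard positivity argument for polymer expansions [15]. Lemma 3 is related to the simulation of rational functions by coins [16] and to the "less noisy" order on channels [17].

Section II formulates the problem. Section III develops an analogy with trusses. Section IV contains the two main constructions, and Section V states and proves the theorems. Section VI lists open questions.

## II. MINIMAX ESTIMATION FROM RANGE MEASUREMENTS

Fix $d\ge2$ and positive constants $s,\gamma,\rho$ with $2\gamma<\rho\le1$. The inequality $\rho>2\gamma$ is the one used in [1]. A drawing $x:\mathbf V\to\mathbb R^d$ is *admissible* if it is

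- *civilized:* distinct nodes are at least $s$ apart, and edges have length at most $1$;
- *dense:* every closed ball of diameter $\gamma$ contains a node, and nodes closer than $\rho$ are joined by an edge.

We assume that the set $\mathcal X$ of admissible drawings is nonempty. A drawing has *margin* $\delta>0$ if it satisfies these conditions with $s+\delta$, $1-\delta$, $\gamma-\delta$, $\rho+\delta$ in place of $s,1,\gamma,\rho$. Define

$$\mathcal E_\sigma(a,b):=\inf_T\sup_{x\in\mathcal X}\mathrm E\big(T(\zeta)-\|x_a-x_b\|\big)^2,$$

and let $g(t):=\log(1+t)$ for $d=2$ and $g(t):=1$ for $d\ge3$. Randomized estimators are allowed, since averaging removes the randomization at no cost.

Positive constants $c,C$ may change from line to line. They depend only on $d,s,\gamma,\rho$, on any subscript, and, in lower bounds, on $\delta$. Degrees in $G$ are at most $C$. Following a segment in steps of length at most $\gamma$ shows that the graphical distance satisfies

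$$\|x_u-x_v\|\le d_G(u,v)\le C\|x_u-x_v\|,\qquad x\in\mathcal X.\tag{2}$$

**Lemma 1.** *Let $f$ have margin $\delta$, let $U:\mathbb R^d\to\mathbb R^d$ be $1$-Lipschitz, and let $0\le t\le\delta/8$ and $\|\eta_v\|\le\delta/8$. Then $x_v=f_v+tU(f_v)+\eta_v$ is admissible.*

*Proof:* A distance $\ell$ changes by at most $(\ell+2)\delta/8$, which gives the three conditions on pairs. The map $\mathrm{id}+tU$ is onto, so every point is within $(1+t)(\gamma-\delta)/2+\delta/8\le\gamma/2$ of a node. ∎

A *frame of size $L$* is a set $A$ of at most $C$ nodes with diameter at most $CL$ and width at least $cL$ in every direction. Let $\bar x$ be its centroid, and for $i,j\in A$ put $\Gamma_{ij}=\langle x_i-\bar x,x_j-\bar x\rangle$ and $b_i(z)=\langle x_i-\bar x,z-\bar x\rangle$. The coordinates

$$\lambda_A(z):=\mathbf 1/|A|+\Gamma^+b(z)$$

are affine in $z$, sum to one, and satisfy $\sum_i\lambda_A(z)_ix_i=z$. Both $\Gamma$ and $b(z)$ are linear in the squared distances on $A\cup\{z\}$. The Cayley–Hamilton theorem on the range of $\Gamma$ gives

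$$\lambda_A(z)=\mathbf 1/|A|+(P_A/Q_A)\,b(z).\tag{3}$$

Here the matrix $P_A$ and the scalar $Q_A$ are polynomials in $\Gamma$. The latter is the product of the $d$ nonzero eigenvalues, so $Q_A\ge c$ when $L=1$.

**Lemma 2.** *If $d_G(u,v)\le h$, there are polynomials $P,Q$ in the squared lengths of the edges within distance $C_h$ of $u$, with degrees and coefficients at most $C_h$, such that $Q\theta_{uv}=P$ for all drawings and $Q\ge c_h$ on $\mathcal X$.*

*Proof:* Fix $r\in(\gamma,\rho/2)$ and $x\in\mathcal X$. The nodes in any ball of radius $r$ have width at least $2(r-\gamma)$, so they form a frame. Centers spaced less than $\rho-2r$ apart along $[x_u,x_v]$ give frames $A_0\ni u,\dots,A_j\ni v$ with $j\le C_h$. Each $A_i\cup A_{i+1}$ is a clique.

Composing (3) writes $x_v-x_u=\sum_{i\in A_0}\mu_ix_i$ with $\sum\mu_i=0$, and then $\theta_{uv}=-\frac12\sum\mu_i\mu_{i'}\theta_{ii'}$. Clearing the denominator $\prod Q_{A_i}^2$ gives a polynomial identity, valid for all drawings by continuity. Now add these identities over all sequences of at most $C_h$ sets, each of at least $d+1$ nodes, that lead from $u$ to $v$ and whose consecutive unions are cliques. All denominators are nonnegative, and for each $x\in\mathcal X$ one of them is at least $c_h$. ∎

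An *estimate of accuracy $\alpha$* is an unbiased estimate with mean square error at most $\alpha^2$. One measurement (1) yields $K$ independent estimates of accuracy $\sqrt K\sigma$, namely $\zeta+\sqrt K\sigma(n_i-\bar n)$ with $n_1,\dots,n_K$ independent standard normals. Estimating the factors of each monomial by independent copies gives an estimate of any fixed polynomial.

Division needs a further device. We say that data $Y$ *emulate* a hypothetical observation $Y'$ if the following holds. Whenever $Z$ is independent of both, each estimator $T'(Y',Z)$ is matched by an estimator $T(Y,Z)$ whose mean square error is no larger for any $x$. Emulations can be chained.

**Lemma 3 (Division).** *Let $\theta$ range over a bounded set of vectors, and let $\Phi=P/Q$ with $P$ a vector of polynomials and $Q$ a polynomial satisfying $0<c_1\le Q\le c_2$. There is a $K$ such that, for small $\alpha$, any $K$ independent estimates of $\theta$ of accuracy $\alpha$ emulate an observation that is erased with probability at most $C\alpha^{8d+1}$ and, given that it is not erased, is an estimate of $\Phi(\theta)$ of accuracy $C\alpha$. The constants depend only on $d,c_1,c_2$ and on bounds for the set, the dimensions, the degrees and the coefficients.*

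*Proof:* Every estimate below uses fresh data. Let $1/h$ be an estimate of $Q$ clipped to $[c_1,c_2]$. With $\eta=C_1\alpha$ and $C_1$ large, put

$$\hat\pi_*=1-(1-2\eta)h\hat Q,\qquad \hat\pi_1=(1-2\eta)hc_1/2,\qquad \hat\pi_0=1-\hat\pi_*-\hat\pi_1.$$

Their means satisfy $\pi_*\in[\eta,3\eta]$ and $\pi_0,\pi_1\ge c$. Their variances are at most $C\alpha^2$. Hence $\sum_j\mathrm{Var}(\hat\pi_j)/\pi_j\le1$ for small $\alpha$.

Let the hypothetical variable $\xi$ be erased, equal to $2/c_1$, or equal to $0$, with probabilities $\pi_*,\pi_1,\pi_0$. Given that it is not erased, its mean is exactly $1/Q$. If $T'_j(Z)$ is the value of an estimator at outcome $j$, set $T=\sum_j\hat\pi_jT_j'(Z)$. Given $Z$, the two estimators have the same mean $\mu$, and Cauchy–Schwarz gives

$$\mathrm{Var}\,T=\mathrm{Var}\sum_j\hat\pi_j(T'_j-\mu)\le\sum_j\pi_j(T_j'-\mu)^2=\mathrm{Var}\,T'.$$

So $\xi$ is emulated. Emulate $8d+1$ independent such variables and keep the first that is not erased.

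Finally, let $\tilde\Phi$ be an estimate of $P$ divided by a clipped estimate of $Q$. Its mean square error is at most $C\alpha^2$. The required observation is $\tilde\Phi+\xi(\hat P-\hat Q\tilde\Phi)$. ∎

## III. ANALOGY WITH TRUSSES

For range measurements, stresses play the part that currents play in [1].

### A. Stresses

A *form* is a finitely supported symmetric matrix $\Omega$, indexed by nodes, with zero row sums. Its value is $\Omega[x]=\sum\Omega_{uv}\langle x_u,x_v\rangle$. It is *balanced* at $x$ if $\sum_v\Omega_{uv}x_v=0$ for all $u$, that is, if $\Omega[\cdot]$ has zero differential there. The form $e_{uv}=(\mathbf 1_u-\mathbf 1_v)(\mathbf 1_u-\mathbf 1_v)^T$ has value $\theta_{uv}$. Every form is a combination of the $e_{uv}$ on its support. Norms of arrays are Euclidean.

**Lemma 4.** *Let $\|p-p'\|=\ell>0$. There is a random truss on $d+2$ joints, including $p$ and $p'$, with the following properties.*

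1) *It lies within $3\ell$ of $p$. Its bars have lengths in $[c\ell,3\ell]$ and weights $|\omega_{zz'}|\le C$.*
2) *The force $\sum_{z'}\omega_{zz'}(z-z')$ equals $p-p'$ at $p$, equals $p'-p$ at $p'$, and vanishes at the other joints.*
3) *The truss passes within $h$ of a point $z$ with probability at most $C(1+\mathrm{dist}(z,\{p,p'\})/h)^{1-d}$.*

*Proof:* In the bisecting hyperplane take a regular simplex with $d$ vertices, center $(p+p')/2$ and circumradius $\ell$. Move each vertex independently and uniformly within a ball of radius $c\ell$, with $c$ small. The $d+2$ points satisfy relations $\sum c_z=0$ and $\sum c_zz=0$ with $c_p=1$, $c_{p'}\ge1/2$ and $|c_z|\le C$. Join all pairs except $pp'$, with weights $\omega_{zz'}=-c_zc_{z'}/c_{p'}$. This gives 1) and 2).

Given one end of a bar whose other end is random, its direction has bounded density. For a bar at $p$ or $p'$, condition on that end. For any other bar, condition on an end whose ball is at least $c\ell$ from $z$. This gives 3). ∎

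Cut each bar into $j$ equal *pieces* of weight $j\omega$, and call their ends *knots*. Property 2) persists. Let $p=x_u$ and $p'=x_v$. A *labeling* $\phi$ gives each knot $z$ a vector on the nodes with $\sum_i\phi(z)_i=1$ and $\sum_i\phi(z)_ix_i=z$, subject to $\phi(p)=\mathbf 1_u$ and $\phi(p')=\mathbf 1_v$. Put

$$E(\phi)=\sum_{\text{pieces }zz'}j\omega\,(\phi(z)-\phi(z'))(\phi(z)-\phi(z'))^T.$$

Summation by parts and property 2) show that

$$e_{uv}-E(\phi)\ \text{ is balanced at }x.\tag{4}$$

**Lemma 5.** *Consider a family of frames of size $1$, with at most $C$ of their nodes in any unit ball. Let $u,v$ be two such nodes at distance $\ell\ge1$. Suppose every point within $3\ell$ of $x_u$ is within $h\ge1$ of a frame. Then there are numbers $S_{ij}$, supported on pairs of frame nodes at distance at most $Ch$, such that $e_{uv}-\sum S_{ij}e_{ij}$ is balanced and $\|S\|^2\le C_h\ell^2g(\ell)$.*

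*Proof:* Cut each bar into $\lceil\ell\rceil$ pieces. Label each knot other than $p,p'$ by its coordinates in a nearest frame, and average (4) over the truss. By Lemma 4, a pair at distance $t$ from $\{x_u,x_v\}$ receives a coefficient of size at most $C_h\ell(1+t)^{1-d}$, and zero if $t>C_h\ell$. Now sum the squares. ∎

The Cramér–Rao bound at $x$ is the least value of $\sigma^2\|S\|^2$ for which the differential of $\|x_a-x_b\|$ equals $\sum_{e\in\mathbf E}S_e\,\mathrm d\theta_e$. Apply Lemma 5 to the frames in the proof of Lemma 2, and differentiate $Q\theta_{ij}=P$ to pass from short pairs to edges. This shows that the bound is at most $C\sigma^2g(D)$, which is the first column of Table I.

### B. Flexes

A dense drawing is rigid. Nevertheless, a bounded displacement turns it into a degenerate drawing that has an infinitesimal flex close to any slowly varying field.

**Lemma 6.** *There is an integer $h\le C$ with the following property. For each $y\in\mathcal X$ there are points $c_v$ with $\|c_v-y_v\|\le C$, and a linear operator $\mathcal W$ on fields $U:\mathbf V\to\mathbb R^d$, such that:*

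1) *$\mathcal W$ fixes constant fields, and $(\mathcal WU)_v$ is a combination, with bounded matrix coefficients, of the $U_w$ with $d_G(v,w)\le h$;*
2) *$\langle(\mathcal WU)_u-(\mathcal WU)_v,\;c_u-c_v\rangle=0$ for every $U$ and every edge $(u,v)$.*

*Proof:* Take the standard triangulation of a cubic lattice with a large constant spacing. Let $c_v$ be the vertex whose piecewise linear hat function is largest at $y_v$, with ties broken in a fixed order. That value is at least $1/(d+1)$. The hat functions have small slope, so the same function is positive at $y_w$ for each neighbor $w$ of $v$. Hence $c_v$ and the points $c_w$ for the neighbors $w$ of $v$ are all vertices of one simplex.

For a vertex $A$, let $U_A$ be the value of $U$ at a node nearest to $A$. If $c_v=A$, let $(\mathcal WU)_v$ be the vector $z$ closest to $U_A$ that satisfies

$$\langle z,B-A\rangle=\tfrac12\langle U_A+U_B,B-A\rangle$$

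for all $B=c_w$ with $w$ a neighbor of $v$. The nonzero vectors $B-A$ are edges of a simplex at $A$, so the system is solvable with bounded coefficients. This gives 1). The two ends of an edge obey the same equation, which gives 2). ∎

## IV. COARSENING AND PERTURBING DRAWINGS

### A. A Hierarchy of Networks

Fix any $f\in\mathcal X$, which the estimator uses as a map. *Map distances* are $\ell^\infty$ distances in $f$, and all distances to sites below are map distances. By (2), map distances between nodes agree with true distances up to a constant integer factor $\kappa$. Put $\tau=1/(16\kappa^2)$, $R=100\kappa^2$ and $L_k=L_0M^k$, where $L_0$ and $M$ are large integers.

The *sites of level $k$* are the points of $L_k\mathbb Z^d$, with nearest-neighbor adjacency. Let $w_k(v)$ be a site nearest to $f_v$. A *frame at $w$* consists of distinct nodes, one within $\tau L_k$ of each point of $w+(\tau L_k\mathbb Z^d\cap[-L_k,L_k]^d)$.

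Such a set is a frame of size $L_k$ for every $x\in\mathcal X$. Indeed, the nodes within $L_k$ of $w$ include all nodes of a true ball of radius $L_k/(2\kappa)$, and each of them is within true distance $L_k/(8\kappa)$ of the set.

A *link* of level $k$ from a set $B$ to a frame $A$ is a joint estimate of $\lambda_A(x_v)$ for $v\in B$ and of $\theta_{uv}/L_k^2$ for $u,v\in A\cup B$. We project the estimated coordinates so that they sum to one.

In a *network of level $k$* each site is *open* or *blocked*. An open site has $m$ frames and one further node within $2L_k$, called its *passenger*. All these nodes are distinct. The network contains

- eight numbered links from each frame to each frame at an adjacent open site;
- $Jm$ numbered links, called *ports*, from each passenger to the frames of its site, with $J$ going to each frame and ports 1–3 going to the first.

Links may be erased. A site is *good* if it is open and no link into its frames is erased, and *bad* otherwise. No site of level $0$ is blocked. A site of level $k+1$ is blocked if two bad sites of level $k$ within $RL_{k+1}$ of it are more than $5RL_k$ apart. Links 1–4 and ports 1–3 at good sites are *reserved*.

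**Lemma 7.** *Take a connected set of between $2$ and $j$ good sites of level $k$, one frame at each, and any of their passengers. Let $A$ be one of the frames, and let $\lambda$ be the matrix with rows $\lambda_A(x_v)$. Suppose the links are independent estimates of accuracy $\alpha\le1$. Then one link per ordered adjacent pair and one port per passenger give an estimate of $\lambda$ of accuracy $C_j\alpha$. Two such sets and one more link give an unbiased estimate of $\Omega[x]$, for any form $\Omega$ on these nodes, with variance at most*

$$C_jL_k^4\big(\alpha^2\|\Omega\lambda\|^2+\alpha^4\|\Omega\|^2\big).\tag{5}$$

*If $\Omega$ is balanced, then $\Omega\lambda=0$.*

*Proof:* Since $\lambda_A$ is affine, coordinates compose. Multiply the links along a path to $A$. For nodes of $A$, go to a neighbor and back.

With $\Theta=(\theta_{ii'})_{i,i'\in A}$ we have $\Omega[x]=-\frac12\mathrm{tr}(\Theta\lambda^T\Omega\lambda)$. Replace the three unknown factors by independent estimates. Terms with one error factor contain $\Omega\lambda$ or its transpose, and the other terms have root mean square at most $C_jL_k^2\alpha^2\|\Omega\|$. The last claim holds because $\lambda_A$ is affine. ∎

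We will choose $\Omega$ using an independent *pilot* estimate $\tilde\lambda$, through the inequality

$$\big|\,\|\Omega\tilde\lambda\|-\|\Omega\lambda\|\,\big|\le\|\Omega\|\,\|\tilde\lambda-\lambda\|.\tag{6}$$

**Proposition 1.** *There are constants $J,m,L_0,M,\sigma_0$ for which the following holds, with $\alpha_k=C\sigma M^{-3k/4}$. Let $\sigma\le\sigma_0$ and let $a,b$ have map distance at least $10L_n$. Over any bounded region, the measurements emulate networks of levels $0,\dots,n$, laid out according to the pattern of erasures, such that:*

1) *Given the erasures, the reserved links of level $k$ are independent estimates of accuracy $\alpha_k$. Those numbered 1, over all levels, are independent of the other reserved links.*
2) *A site of level $k$ is bad with probability at most $p_k:=\alpha_k^{8d}$.*
3) *Each node of level $k+1$ is the passenger of a good site of level $k$. The passenger of $w_0(a)$ is $a$. If no bad site of level $k$ is within $RL_{k+1}$ of $w_{k+1}(a)$, that site inherits the passenger of $w_k(a)$. The same holds for $b$.*

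*Proof:* We show inductively that, given the erasures up to level $k$, all unerased links of level $k$ are independent estimates of accuracy $\alpha_k$.

At level $0$, distinct nodes can be chosen once $L_0$ is large in terms of $m$. By Lemma 2 and (3), each link has a rational target with denominator bounded below. Each edge is needed by boundedly many links. So splitting the measurements and applying Lemma 3 gives level $0$.

Now condition on the erasures up to level $k$, and use units in which $L_k=1$.

*Step 1: Packets.* A *packet* on a node set $T$ is a joint estimate of $\theta_{uv}/M^2$ for $u,v\in T$. By (3), a new link from $B$ to $A$ can be made from independent packets: one on $A\cup B$, which gives $b(x_v)$ and the squared distances, and $K$ on $A$, which give $P_A/Q_A$ through Lemma 3. The accuracy worsens by a constant factor. Call the site of $A$ the *home* of these packets.

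Take $J=32d(K+2)$ and $m=20dJ$. A new passenger lies in exactly $Jm$ packets. A new frame node lies in at most $16d(K+2)m+(K+1)J\le Jm-3$ packets. All new nodes will be old passengers, so each packet can have its own old port at each of its nodes. A new passenger uses old port $i$ for new port $i$. A new frame node uses only ports numbered above 3.

Color the packets with a constant number $N_c$ of colors, so that packets whose homes are within $2RM$ have different colors. Put $H=20RN_c$. These constants do not depend on $M$.

*Step 2: Nodes.* Choose the new nodes among the passengers of sites that have no bad site within $6R$, keeping the chosen sites at least $10dH$ apart. Make the choices required by 3) first, and the others greedily. Each choice has at least $cM^d$ candidates. Near an open site of level $k+1$, bad sites and earlier choices exclude at most $C_H$ of them. So the choices succeed for large $M$.

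*Step 3: Scaffolds.* Consider a packet of color $i$ with home $W$. Take the lattice lines on which all coordinates but one equal $20Ri$ modulo $H$. Restrict them to a box with corners on this grid that lies between the cubes of radii $RM/4$ and $RM/2$ about $W$. Join the site of each node of the packet to the grid by a path of length at most $dH$.

The bad sites within $RM$ of $W$, if there are any, lie in the interior of a lattice cube of side $5R+2$. If our set meets this interior, delete the interior and add the boundary of the cube. The result is the *scaffold* of the packet. It is a connected set of good sites, it contains the sites of the packet's nodes, and it comes within $2H$ of every point within $RM/4$ of $W$. Any two of its sites at distance at most $CH$ are joined in it by a path of length at most $C_H$.

A scaffold site is within $6R$ of the packet's grid or within $2dH$ of the site of one of its nodes. For a given site, the first alternative holds for at most $d$ packets and the second for at most $Jm$. So a site lies in at most $(J+1)m$ scaffolds.

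Assign to each packet one frame at each site of its scaffold. At the sites of its nodes, use the targets of its ports. Elsewhere choose greedily under two rules: no frame serves more than $2J+2$ packets, and no two packets use the same pair of frames at adjacent sites. The first rule excludes at most $m/2$ frames, and the second at most $2d(2J+2)<m/2$. So the assignment exists, and each packet has exclusive use of links 5–8 between its frames.

*Step 4: Accuracy.* Let $u\ne v$ be nodes of a packet, with ports to frames $A$ and $B$, and let $i\in A$ and $j\in B$. Apply Lemma 5 to the packet's frames with $h=CH$. It gives coefficients $S^\circ$, on pairs at map distance at most $CH$, such that $\|S^\circ\|^2\le C_HM^2\log M$ and the form

$$\Omega(S):=e_{ij}-\sum S_{i'j'}e_{i'j'}$$

is balanced at $S=S^\circ$. Among all $S$ that obey these known bounds on support and norm, choose one that minimizes $\|\Omega(S)\tilde\lambda\|$, where the pilot comes from links 5. By (6), $\mathrm E\|\Omega(S)\lambda\|^2\le C_M\alpha_k^2$.

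In the identity $\theta_{ij}=\sum S_{i'j'}\theta_{i'j'}+\Omega(S)[x]$, estimate each term by Lemma 7 with links 6–8. For each $\theta_{i'j'}$ use a path of length at most $C_H$, so that its estimate is correlated with at most $C_H$ of the others. The resulting estimate of $\theta_{ij}$ is unbiased, with variance at most

$$C_H\alpha_k^2M^2\log M+C_M\alpha_k^4.\tag{7}$$

Squared distances within $A$ or $B$ are read from a scaffold link. Fix $i_0\in A$ and $j_0\in B$. Expanding squares gives

$$\theta_{uv}=\sum_{i\in A,\,j\in B}\lambda_A(x_u)_i\,\lambda_B(x_v)_j\,(\theta_{ij}-\theta_{ii_0}-\theta_{jj_0})+\theta_{ui_0}+\theta_{vj_0}.$$

Estimate the bracket from the scaffold and everything else from the two ports. These three sources are independent, so the result is unbiased. The bracket varies by at most $CM$ with $(i,j)$, and the estimated coordinates sum to one. Hence the variance again satisfies (7).

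The new links therefore have squared accuracy at most $C_H\alpha_k^2M^{-2}\log M+C_M\alpha_k^4$. This is at most $\alpha_{k+1}^2$ if we take first $M$ large and then $\sigma_0$ small.

*Step 5: Independence and bad sites.* Each old link is used for at most one new link, which completes the induction. A reserved link is never an input to a later application of Lemma 3. It is reused only when a reserved port is extended to the port with the same number. This gives 1).

Given the earlier erasures, the events that an open site of level $k$ has an erased incoming link are independent, with probabilities at most $C\alpha_k^{8d+1}\le p_k/2$. We may dominate them by marks of probability $p_k/2$ that are independent over all sites and levels. This only enlarges the bad sets. Badness at level $k$ then depends on marks within $2RL_k$, so it is independent at sites more than $5RL_k$ apart. By induction, a site of level $k+1$ is bad with probability at most

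$$p_{k+1}/2+(2RM+1)^{2d}p_k^2\le p_{k+1}$$

for small $\sigma_0$. ∎

### B. Hiding a Stretch

Let $h$ be as in Lemma 6. A *cluster* is a finite node set that is connected under steps of graphical length at most $2h+2$. Its *window* $\bar X$ is its $(2h+2)$-neighborhood. Since degrees are bounded, $|\bar X|\le C|X|$, and each node lies in the windows of at most $C^N$ clusters of at most $N$ nodes.

Regard a polynomial $F$ in finitely many $\theta_e$, $e\in\mathbf E$, as a function of the positions. Call it *$N$-sparse* if

- every cluster of $N+1$ nodes contains a node on which $F$ does not depend;
- for every cluster $X$ of at most $N$ nodes, $F$ has degree at most $2N$ in the positions of $\bar X$.

Let $\mathbb I$ be the centered cube in $\mathbb R^d$ with circumradius $\delta/8$. Integrals over its powers are taken with respect to the uniform probability measure.

**Proposition 2.** *Let $f$ have margin $\delta$ and let $N\ge1$. Let $U_v=U(f_v)$, where $U$ is $1$-Lipschitz and vanishes outside the ball of radius $\ell$ about $f_a$. Put $t_1=C^{-N}$ with $C$ large. There are a set $\Lambda$ of nodes within $\ell+CN$ of $f_a$, containing every $v$ with $U_v\ne0$, and a probability density $\varrho$ on $\mathbb I^\Lambda$, such that*

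$$\int F(f+\eta)\,\mathrm d\eta=\int F(f+t_1U+\eta)\,\varrho(\eta)\,\mathrm d\eta$$

*for all $N$-sparse $F$. Here $\eta_v=0$ for $v\notin\Lambda$.*

*Proof:* *Step 1: The stretch is a sum of local operations.* Fix $t\le t_1$ and apply Lemma 6 to $y=f+tU$, which is admissible by Lemma 1. Write $\partial_U$ for the derivative along the field $U$, and $s_v$ for the substitution $x_v=c_v$. Let $V'$ be a finite set containing the ends of the edges that occur in $F$. The operators

$$P_B=\prod_{v\in B}(1-s_v)\prod_{v\in V'\setminus B}s_v,\qquad B\subset V',$$

sum to the identity.

For each cluster $X$ pick $v(X)\in X$. Let $U^X$ equal $U-U_{v(X)}$ on the $(h+1)$-neighborhood of $X$, and zero elsewhere. Split $B$ into its maximal clusters $X$, and consider the field

$$U'=\mathcal W\Big(U-\sum_XU^X\Big).$$

The $(h+1)$-neighborhoods of these clusters are disjoint, so $U'$ is constant on the $1$-neighborhood of each. Thus $\partial_{U'}\theta_e=0$ for every edge that touches $B$. For every other edge, Lemma 6 gives $\partial_{U'}\theta_e=0$ once both ends are placed at their points $c_v$. By the chain rule, $P_B\partial_{U'}F=0$.

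Sum over $B$, and collect the sets $B$ that have a given $X$ as a maximal cluster. This gives

$$\partial_{\mathcal WU}F=\sum_X\ \prod_{v\in X}(1-s_v)\prod_{v\in\bar X\setminus X}s_v\ \ \partial_{\mathcal WU^X}F.$$

The field $U-\mathcal WU$ is bounded by $C$. Add the derivative along its value at $v$ to the term $X=\{v\}$. We obtain

$$\partial_UF=\sum_X\mathcal O_XF.\tag{8}$$

The operator $\mathcal O_X$ does not depend on $F$. It acts only on the variables of $\bar X$ and annihilates functions that are constant in them. Also, $\mathcal O_XF=0$ unless $F$ depends on every node of $X$, so only clusters with $|X|\le N$ contribute when $F$ is $N$-sparse. Finally, $\mathcal O_X=0$ unless $X$ comes within $h+1$ of a node where $U\ne0$.

From now on consider only the finitely many clusters that satisfy these last two restrictions. Let $\Lambda$ be the union of their windows.

*Step 2: Bounded kernels.* Write $x=y+\eta$. Let $\Pi_X$ be the orthogonal projection of $L^2(\mathbb I^{\bar X})$ onto the polynomials of degree at most $2N$. This space has dimension at most $2^{2N+d|\bar X|}$. It has an orthonormal basis of Legendre products, each bounded by $3^N$. So $\Pi_X$ has a kernel bounded by $C^N$.

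On this space, $\mathcal O_X$ has norm at most $C^N$ in the supremum norm. To see this, note first that $\mathcal WU^X$ is bounded by $CN$, so Markov's polynomial inequality bounds the derivative by a factor $CN^3$. The substitutions then produce at most $2^N$ evaluations at points of $C\,\mathbb I^{\bar X}$. Chebyshev's bound along lines through the origin controls each by a factor $(2C)^{2N}$.

Hence $\mathcal O_X\Pi_X$ has a kernel bounded by $C^N$. Its adjoint $\mathcal K_{X,t}$ acts only on the variables of $\bar X$, has supremum norm at most $C^N$, is measurable in $t$, and produces functions of integral zero.

Solve the linear equation

$$\dot\varrho_t=-\sum_X\mathcal K_{X,t}\varrho_t,\qquad\varrho_0=1.$$

Then $\int\varrho_t=1$. An $N$-sparse $F$ satisfies $\Pi_XF=F$, so by (8), for almost every $t$,

$$\frac{\mathrm d}{\mathrm dt}\int F(f+tU+\eta)\varrho_t\,\mathrm d\eta=\int\Big(\partial_UF-\sum_X\mathcal O_X\Pi_XF\Big)\varrho_t\,\mathrm d\eta=0.$$

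It remains to prove that $\varrho:=\varrho_{t_1}$ is positive.

*Step 3: Positivity.* Expand $\varrho$ in the absolutely convergent series

$$\varrho=\sum_{j\ge0}\frac{(-1)^j}{j!}\sum_{X_1,\dots,X_j}\int_{[0,t_1]^j}\mathcal K_{X_1,r_1}\cdots\mathcal K_{X_j,r_j}1\ \mathrm dr,$$

where each product is ordered by time. Operators with disjoint windows act on separate variables. So each term factors over the connected components of the overlap graph of its windows.

Let $w_Y(\eta)$ be the part of the series in which this graph is connected and the windows have union $Y$. Then $\varrho=Z_\Lambda$, where

$$Z_A=\sum_{\{Y_i\}\text{ disjoint nonempty subsets of }A}\ \prod_iw_{Y_i}.$$

There are $j^{j-1}$ rooted trees on $j$ labels, and a window meets at most $C^N$ others. So at most $j^{j-1}C^{Nj}$ connected $j$-tuples cover a given node $v$. Each has $|Y|\le CNj$. Therefore

$$\sum_{Y\ni v}2^{|Y|}|w_Y|\le\sum_{j\ge1}(C^Nt_1)^j\le1,$$

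by the choice of $t_1$.

We claim that $Z_A\ge\frac12Z_{A\setminus v}>0$ for $v\in A$. By induction on $|A|$, we have $0<Z_{A\setminus Y}\le2^{|Y|-1}Z_{A\setminus v}$ whenever $v\in Y\subset A$. Hence

$$Z_A=Z_{A\setminus v}+\sum_{v\in Y\subset A}w_YZ_{A\setminus Y}\ge\tfrac12Z_{A\setminus v}.$$

This proves the claim, and so $\varrho>0$. ∎

## V. ERROR VS. DISTANCE UNDER WEAK AND STRONG NOISE

Throughout, $a\ne b$ and $D=d_G(a,b)$.

**Theorem 1 (Weak noise).** *There is a $\sigma_0>0$, depending only on $d,s,\gamma,\rho$, such that*

$$\mathcal E_\sigma(a,b)\le C\sigma^2g(D)\qquad\text{for }\sigma\le\sigma_0.$$

*Proof:* If the map distance from $a$ to $b$ is below $10L_0$, Lemma 2 and the estimate $\tilde\Phi$ in the proof of Lemma 3 suffice. Otherwise choose $n$ so that it lies in $[10L_n,10L_{n+1})$, and apply Proposition 1. Constants may now depend on $M$.

Let $R_1$ be a large constant, and $R_2$ a still larger one. The *block* of a site $w$ of level $k$ consists of the sites within $R_1L_k$, with their first frames and passengers. It is *usable* if all these sites are good. We consider only centers $w$ within $R_1L_n$ of $f_a$.

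If some site of level $n$ within $3R_1L_n$ of $f_a$ is bad, we output $0$. This contributes at most $CL_n^2p_n\le C\sigma^2$ to the error. All expectations below are restricted to the complementary event.

Let $a',b'$ be the passengers of $w_n(a),w_n(b)$. They are passengers at every level, and $\ell:=\|x_{a'}-x_{b'}\|$ lies in $[cL_n,CL_n]$. Put

$$\beta_{k,w}=CM^{n-k}\big(1+\mathrm{dist}(w,\{f_{a'},f_{b'}\})/L_k\big)^{1-d}.$$

Let $\chi_{k,w}=1$ if $k=0$, or if some bad site of a level $j\ge k-1$ is within $R_2L_j$ of $w$. Otherwise let $\chi_{k,w}=0$.

*Step 1: A decomposition.* We claim that there are forms $\Omega_{k,w}$, supported on usable blocks, such that

$$\sum_{k,w}\Omega_{k,w}=e_{a'b'},\qquad\|\Omega_{k,w}\|\le\beta_{k,w},\tag{9}$$

and $\Omega_{k,w}$ is balanced whenever $\chi_{k,w}=0$.

Take the truss of Lemma 4 between $x_{a'}$ and $x_{b'}$. At level $k$, cut each bar into $M^{n-k}$ pieces, whose lengths lie in $[cL_k,C_1L_k]$. For a point $z$ of the truss, let $w_k(z)$ be the site $w_k(v)$ of a node $v$ nearest to $z$.

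Let $Z_n$ be the whole truss. Let $Z_k$ consist of the points $z$ for which the block of $w_k(z)$ is usable and all truss points within $3C_1L_{k+1}$ lie in $Z_{k+1}$.

Define labelings $\phi_n,\dots,\phi_0$, each extended linearly along the pieces of its level. At a knot $z\in Z_k$ of level $k$, other than $x_{a'}$ and $x_{b'}$, let $\phi_k(z)$ be the coordinates of $z$ in the first frame of $w_k(z)$. At knots outside $Z_k$, let $\phi_k=\phi_{k+1}$. By the definition of $Z_k$, the values of $\phi_k$ and $\phi_{k+1}$ at a knot $z\in Z_k$ and at its neighbors are bounded and supported on the block of $w_k(z)$. Write

$$e_{a'b'}=\big[e_{a'b'}-E(\phi_n)\big]+\sum_{k<n}\big[E(\phi_{k+1})-E(\phi_k)\big]+E(\phi_0).$$

The first bracket is bounded, and balanced by (4). Assign it to $w_n(a)$.

Subdividing the pieces does not change $E(\phi_{k+1})$. So, with $\psi=\phi_k+\phi_{k+1}$, the $k$th bracket in the sum is the symmetric part of

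$$\sum_{\text{knots }z\in Z_k}\big(\phi_{k+1}(z)-\phi_k(z)\big)\Big(\sum_{z'\sim z}M^{n-k}\omega\,(\psi(z)-\psi(z'))\Big)^T.$$

The first factor vanishes at $x_{a'}$ and $x_{b'}$. At other knots both factors annihilate $\mathbf 1$ and $x$, the second by Lemma 4. Each summand thus gives a balanced form of norm at most $CM^{n-k}$. Assign it to $w_k(z)$.

For the last term, call a piece of level $k$ *active* if it has an end $z\in Z_k$. For $k<n$, an active piece lies in an active piece of level $k+1$. On the part of an active piece not covered by finer active pieces, we have $\phi_0=\phi_k$. Hence $E(\phi_0)$ is the sum, over active pieces, of the piece's term in $E(\phi_k)$ multiplied by its uncovered fraction. Assign this term to $w_k(z)$. If it is nonzero and $k\ge1$, the piece contains a point outside $Z_{k-1}$. Unwinding the definition of $Z_{k-1}$ then gives $\chi_{k,w_k(z)}=1$.

A site of level $k$ receives boundedly many terms, and only if the truss passes within $CL_k$ of the node nearest to that site. Averaging over the truss and using Lemma 4 proves the claim.

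*Step 2: The estimator.* The constraints (9) are known once the erasures are known. In each usable block take the first frame at $w$ as the root, and compute a pilot $\tilde\lambda_{k,w}$ from the links numbered 1. Among the solutions of (9) on usable blocks, choose the least-norm minimizer of

$$\sum_k\mu_k\sum_w\|\Omega_{k,w}\tilde\lambda_{k,w}\|^2,\qquad\mu_k:=2^kL_k^4\alpha_k^2.$$

Estimate each $\Omega_{k,w}[x]$ by Lemma 7 from the other reserved links, and let $\hat\theta$ be the sum. Given the erasures and the pilots, $\hat\theta$ has mean $\ell^2$.

Within a level, each estimate is correlated with boundedly many others. Across levels, use Cauchy–Schwarz with weights $2^k$. Then apply (5), and use (6) to compare the minimizer with the forms of Step 1. This gives

$$\mathrm E(\hat\theta-\ell^2)^2\le C\sum_k\mu_k\sum_w\mathrm E\big[\beta_{k,w}^2(\chi_{k,w}+\alpha_k^2)\big].\tag{10}$$

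*Step 3: Summation.* Let $Y$ be the sum of the map distances from $a$ to $a'$ and from $b$ to $b'$. Proposition 1 gives $\mathrm P(Y>0)\le Cp_0$ and $\mathrm P(Y>6L_j)\le Cp_j$. Since $p_j=p_0M^{-6dj}$, it follows that $\mathrm EY^2\le C\sigma^2$ and $\mathrm E(1+Y)^{4d}\le C$.

Let $\bar\beta_{k,w}$ be defined like $\beta_{k,w}$ with $a,b$ in place of $a',b'$. Then $\beta_{k,w}\le(1+Y)^{d-1}\bar\beta_{k,w}$ and $\sum_w\bar\beta_{k,w}^2\le CM^{2(n-k)}g(D)$. For $k\ge1$ we also have $\mathrm E\chi_{k,w}\le Cp_k\le C\alpha_k^4$. By Cauchy–Schwarz, (10) is at most

$$CL_n^2g(D)\Big(\alpha_0^2+\sum_k2^kL_k^2\alpha_k^4\Big)\le CL_n^2g(D)\sigma^2,$$

because $L_k^2\alpha_k^4=L_0^2\alpha_0^4M^{-k}$.

Output $\sqrt{\max(\hat\theta,0)}$. Its error is at most $|\hat\theta-\ell^2|/\ell+CY$, which has mean square at most $C\sigma^2g(D)$. Undoing the emulations from the top level down gives an estimator based on (1) that is at least as good. ∎

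This proof uses only a fixed number of independent unbiased estimates of each $\theta_e$. So Theorem 1 also holds when the Gaussian noise is added to the ranges themselves: split each measurement, square the copies, and subtract their variance.

For the lower bounds we use Le Cam's inequality. Suppose two priors on $\mathcal X$ give data laws within total variation distance $1/2$, and the values of $\|x_a-x_b\|$ on their supports are separated by $\Delta$. Then $\mathcal E_\sigma(a,b)\ge\Delta^2/16$.

In both proofs below, $f$ is a drawing with margin $\delta$, and we put $\ell=\|f_a-f_b\|$ and $e=(f_a-f_b)/\ell$.

**Theorem 2.** *If some drawing has margin $\delta$, then for all $\sigma>0$,*

$$\mathcal E_\sigma(a,b)\ge c\min(\sigma^2,1)\,g(D).$$

*Proof:* Let $\psi(z)=\log_+\frac{1+\ell}{1+\|z-f_a\|}$ for $d=2$, and $\psi(z)=(s-\|z-f_a\|)_+$ for $d\ge3$. Then $\psi$ is $1$-Lipschitz, $\psi(f_b)=0$ and $\psi(f_a)\ge cg(D)$. Its squared increments over the edges sum to at most $Cg(D)$.

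Take $t=c\min(\sigma,1)/\sqrt{g(D)}$ with $c$ small. By Lemma 1, both $f$ and $f+t\psi(f)e$ are admissible. The Kullback–Leibler divergence between their data laws is at most $Ct^2g(D)/\sigma^2\le1/2$. Their values of $\|x_a-x_b\|$ differ by $t\psi(f_a)$. Pinsker's and Le Cam's inequalities finish the proof. ∎

**Theorem 3 (Strong noise).** *If some drawing has margin $\delta$, there is a $\sigma_1$, depending only on $d,s,\gamma,\rho,\delta$, such that*

$$\mathcal E_\sigma(a,b)\ge c\,D^{\,2-C/\log\sigma}\qquad\text{for }\sigma\ge\sigma_1.$$

*Proof:* Apply Proposition 2 with

$$U(z)=(\ell-\|z-f_a\|)_+\,e,\qquad N=\Big\lceil\frac{8(d+1)\log(2+\ell)}{\log\sigma}\Big\rceil.$$

The first prior is the law of $f+\eta$ with $\eta$ uniform. The second is the law of $f+t_1U+\eta$, where $\eta$ has density $\varrho$. Both are supported on $\mathcal X$, by Lemma 1. Their values of $\|x_a-x_b\|$ are separated by at least $t_1\ell-1/2$. Only the edges that touch $\Lambda$ can distinguish them.

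Let $\varphi$ be the standard normal density. For $\theta\in[0,1]$ and $\sigma\ge1$, the density of $y=\zeta/\sigma$ is

$$\varphi(y-\theta/\sigma)=\sum_{\nu\ge0}\varphi(y)\,\mathrm e^{-(|y|+1)/\sigma}\,\frac{A^\nu}{\nu!},\qquad A:=\frac{|y|+1+y\theta-\theta^2/(2\sigma)}{\sigma}.$$

Here $0\le A\le(2|y|+1)/\sigma$. So the $\nu$th term is nonnegative, is a polynomial of degree at most $2\nu$ in $\theta$, and has integral at most $p^\nu$ with $p=41/\sigma$. We may therefore attach a latent integer $\nu_e$ to each edge that touches $\Lambda$, with these terms as the joint density of $(y_e,\nu_e)$. Set $\nu_e=0$ on all other edges.

Call $\nu$ *thin* if, for every cluster $X$ of at most $N+1$ nodes, the $\nu_e$ on the edges touching $\bar X$ sum to at most $N/2$. For thin $\nu$ and fixed $y$, the joint density of $(y,\nu)$ is an $N$-sparse polynomial. Indeed, $N/2$ edges cannot cover $N+1$ nodes, and the degree in the positions of a window is at most $4\cdot N/2$. By Proposition 2, the two joint laws of $(y,\nu)$ *coincide* on the event that $\nu$ is thin.

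Given $x$, the $\nu_e$ are independent, and $\mathrm E\,p^{-\nu_e/2}\le2$ when $p\le1/4$. So a given cluster violates thinness with probability at most $C^Np^{N/4}$. At most $(2+\ell)^dC^N$ clusters can do so. For large $\sigma_1$, the total variation distance is therefore at most

$$(2+\ell)^d(Cp^{1/4})^N\le(2+\ell)^d\sigma^{-N/8}\le\tfrac12.$$

If $t_1\ell\ge1$, Le Cam's inequality gives $\mathcal E_\sigma(a,b)\ge(t_1\ell)^2/64$. If $t_1\ell<1$, Theorem 2 gives $\mathcal E_\sigma(a,b)\ge c(t_1\ell)^2$. Finally, $t_1=C^{-N}\ge cD^{-C/\log\sigma}$ and $\ell\ge cD$. ∎

**Corollary (Phase transition).** *If some drawing has a positive margin, there is a $\sigma_c\in(0,\infty)$ such that $\sup_{a\ne b}\mathcal E_\sigma(a,b)/g(d_G(a,b))$ is finite for $\sigma<\sigma_c$ and infinite for $\sigma>\sigma_c$.*

*Proof:* An estimator can add noise, so $\mathcal E_\sigma$ is nondecreasing in $\sigma$. The supremum is finite for small $\sigma$ by Theorem 1, and infinite for large $\sigma$ by Theorem 3. ∎

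## VI. CONCLUSIONS & FUTURE WORK

For linear measurements, the graph alone determines how the error grows with distance. For noisy squared ranges on civilized and dense drawings with a margin, it does not. The logarithmic and bounded laws hold under weak noise, while under strong noise the minimax error grows polynomially in every dimension $d\ge2$.

Several questions remain. Our $\sigma_0$ is very small and our $\sigma_1$ is very large. We have not located $\sigma_c$, nor shown that polynomial growth begins immediately above it, nor matched the term $C/\log\sigma$ in the exponent by an upper bound. The estimator of Theorem 1 sums over all outcomes of the emulated variables, so the proof gives no efficient algorithm. Finally, Theorem 3 uses the fact that squared ranges are polynomials in the positions. Its analogue for noise added to the ranges themselves is not proved here.

## REFERENCES

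[1] P. Barooah and J. P. Hespanha. Estimation from relative measurements: Error bounds from electrical analogy. In *Proc. ICISIP*, 2005.

[2] P. Barooah and J. P. Hespanha. Error scaling laws for linear optimal estimation from relative measurements. arXiv:0904.2863, 2009.

[3] P. G. Doyle and J. L. Snell. *Random Walks and Electric Networks*. Math. Assoc. of America, 1984.

[4] N. Patwari, A. O. Hero, M. Perkins, N. S. Correal, and R. J. O'Dea. Relative location estimation in wireless sensor networks. *IEEE Trans. Signal Processing*, 51, 2003.

[5] Y. Shen, H. Wymeersch, and M. Z. Win. Fundamental limits of wideband localization, Part II: Cooperative networks. arXiv:1006.0890, 2010.

[6] Y. Xiong, N. Wu, Y. Shen, and M. Z. Win. Cooperative localization in massive networks. *IEEE Trans. Information Theory*, 68, 2022.

[7] A. Javanmard and A. Montanari. Localization from incomplete noisy distance measurements. arXiv:1103.1417, 2011.

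[8] E. Arias-Castro and S. Vishwanath. Stability of sequential lateration and of stress minimization in the presence of noise. arXiv:2310.10900, 2023.

[9] H. Huang, P. Jiradilok, and E. Mossel. Denoising distances beyond the volumetric barrier. arXiv:2604.00432, 2026.

[10] J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16, 1948.

[11] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

[12] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39, 2011.

[13] R. Connelly. Rigidity and energy. *Invent. Math.*, 66, 1982.

[14] J.-C. Nédélec. Mixed finite elements in $\mathbb R^3$. *Numer. Math.*, 35, 1980.

[15] A. D. Scott and A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.*, 118, 2005.

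[16] E. Mossel and Y. Peres. New coins from old: Computing with unknown bias. *Combinatorica*, 25, 2005.

[17] A. Makur and Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Trans. Information Theory*, 64, 2018.
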